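# A Cloud Access Rule Designed for Bounded Synchronization Is Exact for Riccati Gains on All Large Connected Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the steady state of the cloud-mediated self-triggered rule of Namba and Takaba, for identical disturbance-free linear agents that are not asymptotically stable. The threshold of the rule has a positive limit, and the known guarantee is bounded synchronization from a prescribed ball of initial errors. We show that the term estimating the neighbors' unknown inputs acts as a timer, which can remove the error altogether. With the Riccati gain, the unmodified rule achieves global exponential synchronization, for every threshold, on every connected undirected graph above an explicit size. This size depends only on the agent model and the gain design, and is at most three for driftless agents.

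On a directed graph with a spanning tree, asymptotic stability fails if some agent reads only a leader. Otherwise we give a sufficient frequency-domain test, which the original four-agent example passes. For $N$ single integrators on such a graph without a leader, synchronization is exact if all in-degrees are below $\sqrt N/(15\ln 2N)$. It can fail with in-degrees $O(\sqrt N\ln^2N)$.

## 1 Introduction

Event-triggered and self-triggered control reduce the communication needed to coordinate a multi-agent system. Many designs compare an error with a time-dependent threshold. A threshold with a positive limit yields convergence to a neighborhood of agreement, and the usual way to remove the residual error is to let the threshold vanish [14].

In cloud-mediated control, the agents never contact one another directly. Each agent occasionally accesses a repository, reads its neighbors' records, and posts its own state, input and next access time. It must therefore allow for inputs that its neighbors will choose while it is disconnected.

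Adaldo *et al.* [1, 2] designed threshold rules for single and double integrators in this setting. Bowman *et al.* [3] obtained asymptotic consensus of single integrators on undirected graphs by a different rule, with promises on future inputs, a dwell time, and an explicit maximum disconnection time. Namba and Takaba [13] treated general linear agents on directed graphs. They proved an ultimate error bound proportional to the limit $s_\infty$ of the threshold, given a known bound on the initial error. Their lower bound on the access intervals tends to zero with $s_\infty$, which suggests a trade-off between accuracy and communication. In their simulation, however, the error falls to about one twentieth of the guaranteed tolerance.

In this paper, we ask whether their rule leaves any residual error at all. Its allowance for unknown inputs does not shrink as the agents synchronize, so an agent cannot schedule its return much later than its neighbors have scheduled theirs. Around a cycle of the graph, these constraints bound the access intervals independently of the threshold. A similar effect limits the advance of clocks in conservative distributed simulation [5].

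Sufficiently fast asynchronous sampling is known to preserve synchronization; see, e.g., Xiao *et al.* [15]. There the maximum interval is prescribed. Here it is produced by the rule, and the task is to decide whether it is short enough. Our main result, Theorem 3, shows that it is, for Riccati gains on all sufficiently large connected undirected graphs, however dense or irregular. Theorems 1 and 2 treat directed graphs. Proposition 1 shows that the size in Theorem 3 must depend on the agent model, and that the in-degree bound in Theorem 2 is optimal up to logarithmic factors.

**Notational Conventions:** The norm $\|\cdot\|$ is Euclidean or spectral, $\mathbf 1$ is the all-ones vector, $\mathbf j=\sqrt{-1}$, and $y_+=\max\{y,0\}$. Inputs are right-continuous. The letter $C$ denotes constants that may depend on the agent model, gain, graph and the constants in (2). They never depend on time, the initial state, $\eta_0$, the threshold, or the order in which simultaneous accesses are served.

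## 2 Problem Formulation

### 2.1 Agent Model

There are $N\ge2$ agents
$$\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R^m.$$
Symbols without an agent index denote stacked vectors. We assume throughout that $A$ is not Hurwitz, since otherwise $u=0$ already synchronizes the agents.

### 2.2 Communication Model

#### 2.2.1 Cloud Repository

The record of agent $j$ contains its last access time, its state at that time, its held input, and its next access time $T_j$. Accesses are instantaneous. Initially every record has zero input and $T_j=0$. Simultaneous accesses are served one at a time in an arbitrary order, except that an agent without neighbors is served first.

#### 2.2.2 Accessibility Graph

Agent $i$ reads the records of a fixed set $\mathcal N_i\not\ni i$. Put $d_i=|\mathcal N_i|$ and $d=\min_i d_i$. The Laplacian is given by $(Lv)_i=\sum_{j\in\mathcal N_i}(v_i-v_j)$.

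**Assumption 1.** The graph has a directed spanning tree. The gain $F\in\mathbb R^{m\times n}$ makes $A-\lambda_kBF$ Hurwitz for the nonzero eigenvalues $\lambda_2,\dots,\lambda_N$ of $L$, ordered by real part.

Let $\phi^{\sf T}L=0$ and $\phi^{\sf T}\mathbf 1=1$. We use the following standard facts.

**Fact 1.**

(i) The vector $\phi$ and the matrices $e^{-Lt}$, $t\ge0$, are entrywise nonnegative. The set $\mathcal R=\{i:\phi_i>0\}$ contains all neighbors of its members. The principal submatrix of $L$ on the complement of $\mathcal R$ has a nonnegative inverse [4].

(ii) For an undirected graph, $\lambda_2\le d$ unless the graph is complete, in which case $\lambda_2=d+1$ [8].

A *leader* is an agent without neighbors; there is at most one. A *pendant follower* is an agent whose only neighbor is the leader.

A *lasso* of length $p$ from $i$ is a sequence $i=i_0,i_1,\dots,i_p$ with $i_l\in\mathcal N_{i_{l-1}}$ and $i_p\in\{i_0,\dots,i_{p-1}\}$. If there is no pendant follower, every non-leader has a non-leader neighbor, and hence has a lasso.

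### 2.3 Problem Description

We recall the controller of [13]. Define
$$\Pi=I-\mathbf 1\phi^{\sf T},\qquad \delta=(\Pi\otimes I)x,\qquad z=-(L\otimes F)x=-(L\otimes F)\delta .$$
At an access time $r$, agent $i$ computes $z_i(r)$ exactly from the records and holds $u_i=z_i(r)$ until its next access. With $\tilde u=u-z$,
$$\dot\delta=\mathcal A\delta+\mathcal B'\tilde u,\qquad \mathcal A=I\otimes A-L\otimes BF,\qquad \mathcal B'=\Pi\otimes B. \tag{1}$$
We always restrict $\mathcal A$ to the range of $\Pi\otimes I$, where it is Hurwitz.

The designer chooses *admissible constants*, meaning $\lambda>0$, $\kappa$, $\kappa_\theta$ and $\theta$ such that
$$\|e^{\mathcal At}\|\le\kappa e^{-\lambda t},\qquad \|e^{At}\|\le\kappa_\theta e^{\theta t}\qquad(t\ge0). \tag{2}$$
Necessarily $\kappa,\kappa_\theta\ge1$ and $\theta\ge0$. The designer also chooses $\eta_0>0$ and a threshold
$$s(t)=s_\infty+(s_0-s_\infty)e^{-\lambda_st},\qquad s_0\ge s_\infty>0,\quad\lambda_s>0.$$
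Put
$$b=\|B\|\|F\|,\quad a=\frac{\|A\|}{b},\quad \beta_j=\|F\|\sqrt{d_j(d_j+1)},\quad \Gamma=\frac{\kappa\sqrt N\|\mathcal B'\|}{\lambda},$$
$$\eta(t)=\kappa\eta_0e^{-\lambda t}+\Gamma\lambda\int_0^te^{-\lambda(t-\tau)}s(\tau)\,d\tau,\qquad \mu_j=\beta_j\eta+s.$$

Agent $i$ forms predictions $\hat x_j$ using the recorded input until $T_j$ and zero input afterwards. It evaluates
$$f(t)=\Big\|F\sum_{j\in\mathcal N_i}\big(\hat x_j(t)-x_i(t)\big)-u_i\Big\|,\qquad
g(t)=b\kappa_\theta\sum_{j\in\mathcal N_i,\ T_j<t}\int_{T_j}^te^{\theta(t-\tau)}\mu_j(\tau)\,d\tau,$$
and posts
$$T_i=\inf\{t>r: f(t)+g(t)\ge s(t)\}. \tag{3}$$
In particular, a leader posts $u_i=0$ and $T_i=\infty$.

Theorem 1 of [13] states that $\|\delta(0)\|<\eta_0$ implies $\limsup_{t\to\infty}\|\delta(t)\|\le\Gamma s_\infty$. We consider a stronger property.

**Problem 1.** Determine when the rule (3) is *exact*, meaning that there are $C,\nu>0$ such that
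$$\|\delta(t)\|\le Ce^{-\nu t}\|\delta(0)\|\qquad(t\ge0)$$
for every initial state, every $\eta_0$, every threshold and every service order.

## 3 Exact Synchronization through the Cloud

We first establish well-posedness without assuming $\|\delta(0)\|<\eta_0$. We then bound the access intervals from above and apply the bounds to directed and undirected graphs.

### 3.1 Guarantee of Non-Zeno Behavior

**Lemma 1.** *For every initial state, each bounded time interval contains finitely many accesses, and $\|\delta(t)\|+\|u(t)\|\le Ce^{Ct}\|\delta(0)\|$.*

*Proof.* Before any accumulation of accesses, we have
$$\dot\delta=(I\otimes A)\delta+\mathcal B'u,\qquad \|u(t)\|\le C\max_{\tau\le t}\|\delta(\tau)\|.$$
Gronwall's inequality gives the growth bound.

For an access at $r$, we have $f(r)=0$. Each $\hat x_j-x_i$ solves a linear equation driven by held inputs, each of which is zero or a block of $u(r^-)$ or $z(r)$. Hence, for each fixed $h$,
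$$f(t)\le C_h(t-r)\big(\|\delta(r)\|+\|u(r^-)\|\big)\qquad(0\le t-r\le h). \tag{4}$$
Also $T_j\ge r$. Along a given trajectory, it follows that $f(t)+g(t)=O(t-r)$ uniformly for bounded $r$. Since $s\ge s_\infty$, the accesses cannot accumulate. ∎

### 3.2 Upper Bounds on Access Intervals

Define
$$c_j=b\kappa_\theta(1+\beta_j\Gamma),\qquad \omega(t)=\max_j\frac{1+\beta_j\Gamma}{1+\beta_j\Gamma(1-e^{-\lambda t})}.$$
Neither quantity involves $\eta_0$ or the threshold, and $\omega$ decreases to $1$.

Consider the cloud at time $t$, just after an access. Let $y_k=T_k-t$ be the time remaining for agent $k$. Write $j\prec k$ if the current record of $j$ was written before that of $k$, ordering the initial records arbitrarily. The next lemma is the only property of (3) used in the exactness proofs, apart from Lemma 1.

**Lemma 2.** *For every $k$, with terms having $y_j=\infty$ omitted from the first sum,*
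$$\sum_{j\in\mathcal N_k,\ j\prec k}c_j(y_k-y_j)_++\sum_{j\in\mathcal N_k,\ j\succ k}c_jy_k\le\omega(t). \tag{5}$$

*Proof.* We may assume $y_k>0$. Let $T_j'$ be the times that $k$ read at its last access, and take $t<T<T_k$. Since $s$ is nonincreasing, $\eta(\tau)\ge\Gamma(1-e^{-\lambda\tau})s(\tau)$. Therefore
$$b\kappa_\theta e^{\theta(T-\tau)}\mu_j(\tau)\ge c_j\,s(T)/\omega(t)\qquad(t\le\tau\le T).$$
Agent $k$ has $g(T)<s(T)$, so
$$\sum_{j\in\mathcal N_k}c_j\big(T-\max\{T_j',t\}\big)_+\le\omega(t).$$
If $j\prec k$, then $T_j'=T_j\ge t$. If $j\succ k$, then $T_j'\le t$. Letting $T\uparrow T_k$ proves (5). ∎

Let $h_i$ be the minimum of $\sum_{l=1}^p1/c_{i_l}$ over all lassos from $i$. For a leader, put $h_i=0$.

**Lemma 3.** *If $i$ has a lasso, an access interval of $i$ that starts at $t$ has length at most $\omega(t)h_i$.*

*Proof.* A lasso repeats a vertex, so there is a first $l$ with $i_l\succ i_{l-1}$. By (5), $y_{i_{l-1}}\le\omega(t)/c_{i_l}$. For $1\le l'<l$, (5) gives $y_{i_{l'-1}}\le y_{i_{l'}}+\omega(t)/c_{i_{l'}}$. Adding these inequalities proves the claim. ∎

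We call numbers $\bar h_i$ *deadlines* if, for some $t_*$, every access interval of a non-leader $i$ that ends after $t_*$ has length at most $\bar h_i$. The time $t_*$ must be independent of the initial state, $\eta_0$, the threshold and the service order. Any bounds of the form $\omega(t)h_i'$ give deadlines $(1+\varepsilon)h_i'$ for every $\varepsilon>0$.

Given deadlines, take arbitrary $t_*\le t_0<T<\infty$ and let $\|\cdot\|_2$ be the $L^2[t_0,T]$ norm. Put $w^2=\|\delta\|^2+\|u\|^2$ and $w_0=w(t_0)$.

The next lemma adapts known tools: the $2h/\pi$ bound for a hold [11, 12], a passivity estimate in the spirit of [9], and Datko's argument [6].

**Lemma 4.** *For deadlines $\bar h_i$ and every $\varepsilon>0$,*
$$\|\tilde u_i\|_2\le\tfrac2\pi\bar h_i\|\dot z_i\|_2+Cw_0, \tag{6}$$
$$-2\int_{t_0}^Tu_i^{\sf T}\dot z_i\,dt\le(1+\varepsilon)\bar h_i\|\dot z_i\|_2^2+C_\varepsilon w_0^2. \tag{7}$$
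*If $\|\tilde u\|_2\le Cw_0$ for all $t_0$ and $T$, then the rule is exact.*

*Proof.* A leader has $u_i=z_i=0$. For any other agent, split $[t_0,T]$ at its accesses. On each piece $\dot{\tilde u}_i=-\dot z_i$, and $\tilde u_i$ starts at zero except possibly on the first piece.

Wirtinger's inequality [10] states that $\|v\|_{L^2}\le(2h/\pi)\|\dot v\|_{L^2}$ for an absolutely continuous $v$ that vanishes at the left end of an interval of length $h$. Applying it on each piece, after subtracting $\tilde u_i(t_0)$ on the first, gives (6).

On each piece,
$$2u_i^{\sf T}\dot z_i=\frac{d}{dt}\big(\|z_i\|^2-\|\tilde u_i\|^2\big).$$
Since $z_i$ is continuous, the left side of (7) is at most $\|z_i(t_0)\|^2$ plus the sum of the terminal values of $\|\tilde u_i\|^2$ over the pieces. By Cauchy–Schwarz, each terminal value is at most $\bar h_i\int\|\dot z_i\|^2$ over its piece. On the first piece, the bound is instead $(1+\varepsilon)\bar h_i\int\|\dot z_i\|^2+(1+1/\varepsilon)\|\tilde u_i(t_0)\|^2$. This proves (7).

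Under the last hypothesis, (1) and (2) give
$$J(t):=\int_t^\infty w^2\,d\tau\le Cw(t)^2\qquad(t\ge t_*).$$
As $\dot J=-w^2$ almost everywhere, $J$ decays exponentially. Moreover, $\|\delta(t)\|^2\le2\int_t^\infty\|\delta\|\|\dot\delta\|\,d\tau\le CJ(t)$. Lemma 1 covers $[0,t_*]$ and bounds $w(t_*)$. ∎

### 3.3 Analysis on Directed Graphs

Put $H=\operatorname{diag}(h_i)$ and $G(\xi)=\mathbf j\xi\,(L\otimes F)(\mathbf j\xi I-\mathcal A)^{-1}\mathcal B'$.

**Theorem 1.** *Let Assumption 1 hold, with $A$ not Hurwitz.*

*(i) If there is a pendant follower, then $\delta=0$ is not asymptotically stable for any admissible constants, $\eta_0$ and threshold.*

*(ii) If there is none, the rule is exact whenever some positive diagonal $W$ satisfies*
$$\sup_{\xi\in\mathbb R}\big\|(WH\otimes I)\,G(\xi)\,(W^{-1}\otimes I)\big\|<\frac\pi2. \tag{8}$$
*Condition (8) holds for all sufficiently large $\kappa$, the other constants being fixed. It holds for all admissible constants if every non-leader has a lasso of length at most $\ell$ and*
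$$\sqrt N\ge\ell\,\|L\|\,(\|L\|+a). \tag{9}$$

*Proof.* (i) Let $e$ be the follower's state minus the leader's. The follower has $g=0$. Until its first access after time $0$,
$$\dot e=Ae-BFe(0),\qquad f(t)=\|F(e(t)-e(0))\|.$$
Suppose that $\delta=0$ is asymptotically stable. Take a small $\delta(0)$ with $e(0)$ outside the stable subspace of $A$. Stability keeps $f<s_\infty$, so the follower never accesses again. Then $e\to0$ gives $\dot e\to-BFe(0)$, which forces $BFe(0)=0$. Hence $e(t)=e^{At}e(0)\not\to0$, a contradiction.

(ii) By (1), $\dot z$ is an exponentially decaying free response plus the output of a stable causal system with input $\tilde u$ and frequency response $-G$. Let $\gamma_0$ be the supremum in (8). With the deadlines $(1+\varepsilon)h_i$, inequality (6) yields
$$\|(W\otimes I)\tilde u\|_2\le\tfrac2\pi(1+\varepsilon)\gamma_0\|(W\otimes I)\tilde u\|_2+Cw_0.$$
For small $\varepsilon$, Lemma 4 gives exactness.

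Every vertex on a lasso has $\beta_j\ge\sqrt2\|F\|$, so $h_i\le\ell/(\sqrt2\,b\|F\|\Gamma)$. This tends to zero as $\kappa\to\infty$, while $G$ is unchanged.

Finally, (2) gives $\|(\mathbf j\xi I-\mathcal A)^{-1}\|\le\kappa/\lambda$, and in particular $\|\mathcal A\|\kappa/\lambda\ge1$. Writing $G=(L\otimes F)\big(I+\mathcal A(\mathbf j\xi I-\mathcal A)^{-1}\big)\mathcal B'$, we obtain
$$\|G(\xi)\|\le2\|L\|\|F\|\|\mathcal A\|\,\Gamma/\sqrt N.$$
Since $\|\mathcal A\|\le b(a+\|L\|)$, condition (9) implies $\|H\|\|G(\xi)\|\le\sqrt2<\pi/2$. ∎

For single integrators, a bound on the in-degrees alone is sufficient.

**Theorem 2.** *Let $A=0$ and $B=F=1$. Suppose that the graph has a spanning tree and no leader, and that*
$$\max_i d_i<\frac{\sqrt N}{15\ln 2N}.$$
*Then the rule is exact for all admissible constants.*

*Proof.* Put $K=\kappa\|\Pi\|\ge1$. Then $\|e^{-Lt}\Pi\|\le Ke^{-\lambda t}$ and $c_j\ge d_j\sqrt NK/\lambda$.

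*Step 1: $1/d\le3K/\lambda$.* Take $i$ with $d_i=d\ge1$. From $\phi^{\sf T}L=0$ we get $d\phi_i\le1-\phi_i$, so $\phi_i\le1/2$. The $(i,i)$ entry of $\Pi=L\int_0^\infty e^{-Lt}\Pi\,dt$ then gives $1/2\le\sqrt{d(d+1)}\,K/\lambda$, which implies the claim.

*Step 2: $h_i\le15\ln(2N)/\sqrt N$.* We use exponential weights, as in Davies' method [7]. Choose $k$ with $\phi_k\ge1/N$, and set $t=\ln(2NK)/\lambda$. For every $i$,
$$(e^{-Lt})_{ik}\ge\phi_k-Ke^{-\lambda t}\ge\frac1{2N}.$$
In particular, there is a walk $i=i_0,\dots,i_p=k$ through successive neighbors. Let $D_i$ be the minimum of $\sum_{l=0}^{p-1}1/d_{i_l}$ over such walks, and put $v_i=e^{-dD_i}$, so that $v_k=1$.

For $j\in\mathcal N_i$ we have $D_i\le D_j+1/d_i$. Hence
$$(-Lv)_i\le d_i(e^{d/d_i}-1)v_i\le2d\,v_i.$$
By Fact 1(i), $(e^{-Lt})_{ik}\le(e^{-Lt}v)_i\le e^{2dt}v_i$. Step 1 and $\ln(2NK)\le K\ln2N$ now give
$$D_i\le2t+\frac{\ln2N}{d}\le5\ln(2N)\frac K\lambda.$$
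Walk from $i$ to $k$, then to some $j\in\mathcal N_k$, and back to $k$. This lasso satisfies
$$\sum_{l}\frac1{d_{i_l}}\le D_i+D_j+\frac2d\le15\ln(2N)\frac K\lambda,$$
and the lower bound on $c_j$ proves the claim.

*Step 3: exactness.* By Step 2, there are deadlines with $d_i\bar h_i<1$. Put
$$U_i=\|u_i\|_2^2,\qquad E_i=\sum_{j\in\mathcal N_i}\|u_i-u_j\|_2^2.$$
Since $\dot z=-Lu$, we have $\|\dot z_i\|_2^2\le d_iE_i$ and $-2\int u_i\dot z_i=E_i+(LU)_i$. Thus (7) gives, for some $\varepsilon'>0$,
$$\varepsilon'E_i+(LU)_i\le Cw_0^2. \tag{10}$$
Summing with weights $\phi_i$ yields $E_i\le Cw_0^2$ on $\mathcal R$. By (6), $\|\tilde u_i\|_2\le Cw_0$ there. The agents in $\mathcal R$ are unaffected by the others, so (1) gives $U_i\le Cw_0^2$ on $\mathcal R$.

The nonnegative inverse in Fact 1(i), applied to (10), extends this bound on $U_i$ to all agents. Then (10) bounds every $E_i$, and (6) gives $\|\tilde u\|_2\le Cw_0$. Lemma 4 completes the proof. ∎

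### 3.4 Analysis on Undirected Graphs

An agent of degree $d_i$ may overshoot if it holds its input much longer than $1/(bd_i)$. Lemma 3 does not exclude this on dense graphs. We exclude it by combining the inequalities (5) over the whole network.

**Lemma 5.** *On a connected undirected graph, $h_i\le\sqrt2(a+2)/(b\sqrt N)$. Moreover, an access interval of $i$ that starts at $t$ has length at most $\omega(t)\chi_0/(bd_i)$, where*
$$\chi_0=\frac1{\sqrt2}+\Big(1+\frac1{\sqrt2}\Big)\frac{a+2}{\sqrt N}.$$
*If $A=0$ and $N\ge3$, the latter bound also holds with some $\chi_0<1$ depending only on the graph.*

*Proof.* The eigenvalues of $A-\lambda_2BF$ are eigenvalues of $\mathcal A$, so $\lambda\le b(a+\lambda_2)$. Choose $\Lambda\ge\lambda_2$ and put
$$\gamma=\frac{\sqrt N}{a+\Lambda},\qquad \hat c_j=1+\gamma\sqrt{d_j(d_j+1)},\qquad c=\min_j\hat c_j.$$
Then $c_j\ge b\hat c_j$. Every edge gives a lasso of length two, so $h_i\le2/(bc)$.

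Consider the cloud just after an access of $i$, so that $i$ is last in the order $\prec$. All $y_k$ are finite by Lemma 3. Multiply them by $b/\omega(t)$, so that (5) holds with weights $\hat c_j$ and right side $1$.

Put $Z=\sum_{j\in\mathcal N_i}y_j$. The inequality for $i$, and those for its neighbors, give respectively
$$d_iy_i\le\frac1c+Z,\qquad Z\le\frac{d_i}{\hat c_i}\le\frac1\gamma. \tag{11}$$

Now multiply the inequality for each $k\ne i$ by $y_k$ and add. An edge $\{i,j\}$ contributes $\hat c_iy_j^2$. An edge $\{j,k\}$ not containing $i$, with $j\prec k$, contributes at least
$$c\,\big[y_j^2+y_k(y_k-y_j)\big]\ge\frac c2\,(y_j^2+y_k^2).$$
This lower bound no longer depends on the order of the records. Every $k\neq i$ lies on at least $d-1$ such edges, so
$$\frac{c(d-1)}2\sum_{k\ne i}y_k^2+\hat c_i\sum_{j\in\mathcal N_i}y_j^2\le\sum_{k\ne i}y_k. \tag{12}$$
For $d\ge2$, we have $y-c(d-1)y^2/2\le1/(2c(d-1))$. Together with Cauchy–Schwarz, this gives
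$$Z^2\le\frac{N-1}{2\gamma c(d-1)}. \tag{13}$$

*General $A$.* By Fact 1(ii), we may take $\Lambda=d+1$. Then $1/c\le(a+2)/\sqrt{2N}$, which gives the bound on $h_i$.

If $d-1\le\sqrt{N/2}$, use $Z\le(a+d+1)/\sqrt N$ from (11). Otherwise, (13) and $c\ge\gamma(d-1)$ give $Z\le(a+d+1)/(\sqrt2(d-1))$. In both cases
$$Z\le\frac1{\sqrt2}+\frac{a+2}{\sqrt N},$$
and (11) yields $d_iy_i\le\chi_0$.

*The case $A=0$, $N\ge3$.* It suffices to bound $Z$ by a number smaller than $1-1/c$.

For a complete graph, take $\Lambda=d+1$, so that $\hat c_i=c=1+\sqrt d$ with $d\ge2$. By (12),
$$Z\le\frac{2d}{c(d+1)}<\frac{\sqrt d}{c}=1-\frac1c.$$

For any other graph, take $\Lambda=d$. Then $c=1+\sqrt N/\varsigma$, where $\varsigma=\sqrt{d/(d+1)}$. If $d=1$, (11) gives $Z+1/c\le1/\sqrt3+1/(1+\sqrt6)<1$. If $d\ge2$, (13) gives
$$\frac{Z^2}{(1-1/c)^2}\le\frac{d\varsigma}{2(d-1)}\Big(1-\frac1N\Big)\Big(1+\frac\varsigma{\sqrt N}\Big)\le\frac{d\varsigma}{2(d-1)}\Big(1+\frac{\varsigma^2}4\Big).$$
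The last expression equals $\frac76\sqrt{2/3}<1$ for $d=2$, and is at most $15/16$ for $d\ge3$. ∎

We now use the Riccati gain of [13, Remark 3]:
$$F=B^{\sf T}P,\qquad P\succ0,\qquad A^{\sf T}P+PA-\rho^{-1}PBB^{\sf T}P\prec0,\qquad 2\rho\lambda_2\ge1. \tag{14}$$
Here $\prec$, $\succ$ and $\preceq$ between matrices denote the definiteness order. By strictness, there are $\sigma\in\,]0,1]$ and $q>0$, depending only on $A,B,P,\rho$, such that
$$A^{\sf T}P+PA-(1-\sigma)\rho^{-1}PBB^{\sf T}P\preceq-qP. \tag{15}$$
Put $\alpha=\|P^{1/2}AP^{-1/2}\|$.

**Theorem 3.** *Let $A$ be non-Hurwitz, let the graph be connected and undirected, and let $F$ satisfy (14). Suppose that either*
$$\sqrt N\ge20(a+2)\max\Big\{1,\frac{\alpha^2}{\sigma qb}\Big\}, \tag{16}$$
*or $A=0$ and $N\ge3$. Then the rule (3) is exact for all admissible constants.*

*Proof.* By Lemma 5, there are deadlines and a number $\chi<1$ such that, with $\bar h=\max_i\bar h_i$,
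$$bd_i\bar h_i<\chi\quad\text{for all }i,\qquad \alpha^2\bar h<2\sigma q(1-\chi)^2. \tag{17}$$
Indeed, under (16) we have $\chi_0<0.793$ and $\alpha^2h_i<0.071\,\sigma q$, so $\chi=0.8$ works. If $A=0$, then $\alpha=0$ and the second condition is automatic.

Write $\langle v,v'\rangle=v^{\sf T}(L\otimes P)v'$, with seminorm
$$|v|^2=\sum_{\text{edges }\{i,j\}}\|P^{1/2}(v_i-v_j)\|^2.$$
Let $X$ and $V$ be the $L^2[t_0,T]$ norms of $|x|$ and $|\dot x|$. We have $F^{\sf T}F\preceq\|B^{\sf T}PB\|P\preceq bP$. Cauchy–Schwarz and (17) therefore give, for small $\varepsilon>0$,
$$(1+\varepsilon)\sum_i\bar h_i\|\dot z_i\|_2^2\le2\chi V^2. \tag{18}$$

We derive three estimates. First, (6), (18) and $8<\pi^2$ give
$$\|\tilde u\|_2\le\sqrt{\bar h}\,V+Cw_0. \tag{19}$$

Second,
$$-u^{\sf T}\dot z=\langle\dot x-(I\otimes A)x,\dot x\rangle\ge|\dot x|^2-\alpha|x||\dot x|.$$
Summing (7) over $i$ and using (18) yields $(1-\chi)V^2\le\alpha XV+Cw_0^2$. Hence
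$$V\le\frac{\alpha}{1-\chi}X+Cw_0. \tag{20}$$

Third, $\rho^{-1}L\preceq2L^2$ by (14). With (15), this gives
$$\begin{aligned}\frac d{dt}|x|^2&=x^{\sf T}\big(L\otimes(A^{\sf T}P+PA)\big)x-2z^{\sf T}u\\&\le-q|x|^2-2\sigma\|z\|^2-2z^{\sf T}\tilde u\le-q|x|^2+\frac{\|\tilde u\|^2}{2\sigma}.\end{aligned}$$
Integrating, and noting that $|x|=|\delta|$, we obtain
$$X\le\frac{\|\tilde u\|_2}{\sqrt{2\sigma q}}+Cw_0. \tag{21}$$

By (17), the product of the three gains in (19)–(21) is less than one. Thus $\|\tilde u\|_2\le Cw_0$, and Lemma 4 applies. ∎

**Remark 1.** Replacing $(P,\rho)$ by $(kP,k\rho)$ with $k\ge1$ preserves (15) and does not increase the right side of (16). One size bound therefore also serves paths, rings and other graphs with small $\lambda_2$, once the gain is scaled to meet (14).

### 3.5 Counterexamples

**Proposition 1.** *For arbitrarily large $N$, the rule fails to be exact, with a gain satisfying (14) and suitable admissible constants, in each of the following settings:*

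*(i) single integrators on a directed graph with a spanning tree, no leader, and $\max_id_i=O(\sqrt N\ln^2N)$;*

*(ii) harmonic oscillators on a connected undirected graph, with $B=F=I_2$ and $\|A\|=O(\sqrt N\ln^2N)$.*

*Proof.* Both examples use the undirected $d$-dimensional hypercube. It is $d$-regular and has $\lambda_2=2$, and every edge joins an even vertex to an odd one.

Take $b=\kappa_\theta=1$, $\theta=0$, $\lambda=2$, a constant threshold $s$, and $\kappa\eta_0=\Gamma s$. Then $\mu_j\equiv cs$ on the cube, where $c=1+\Gamma\sqrt{d(d+1)}$. Put $\Delta=1/(cd)$. At time $0$, serve the even vertices first and then the odd ones.

If $f=0$ on the cube, (3) produces the following *nominal schedule*: even vertices access at $0,\Delta,3\Delta,\dots$, and odd vertices at $0,2\Delta,4\Delta,\dots$.

(i) Add an agent $0$ that reads $d_0\ge4$ even vertices and is read by nobody. For $v$ in the range of $\Pi$, the cube part of $e^{-Lt}v$ decays at rate $2$. Variation of constants for agent $0$ gives
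$$\|e^{-Lt}v\|\le\Big(1+\frac{\sqrt{d_0}}{d_0-2}\Big)e^{-2t}\|v\|.$$
Thus $\kappa=2$ is admissible. Since $\phi$ is uniform on the cube, $\Gamma=O(\sqrt N)$ does not depend on $d_0$. For large $d$, we may therefore choose $d_0=\lceil3cd\rceil=O(\sqrt N\ln^2N)$.

Start the cube at zero, with $x_0(0)\ne0$. The cube stays at zero and follows the nominal schedule. Suppose that $|x_0(t)|<s/(2d_0)$ for all $t$. Then agent $0$ has $f<s$ throughout each access interval. After reading the common posted time $T$ of its neighbors, it next accesses in $]T,\,T+1/(cd_0)]$.

Its intervals consequently have length $h\ge\Delta$. Each multiplies $x_0$ by $1-d_0h\le-2$, a contradiction. Thus every nonzero $x_0(0)$, however small, leads to $|x_0|\ge s/(2d_0)$, and $\delta=0$ is unstable.

(ii) Use the cube alone, identify $\mathbb R^2$ with $\mathbb C$, and let $A=\mathbf j\Omega$. The constant $\kappa=1$ is admissible for every $\Omega$, so $\Delta$ does not depend on $\Omega$. Fix $\vartheta\in\,]\pi/2,\pi[$ and take $\Omega=\vartheta/\Delta=O(\sqrt N\ln^2N)$.

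Give vertices of equal parity equal initial states, and let $e$ be the difference between the two common states. By Lemma 1 and (4), $f=O(|e(0)|)$ on bounded time intervals. Induction over the accesses shows that, as $e(0)\to0$, the access times converge to the nominal ones. Hence $e(l\Delta)/e(0)$ converges to the solution of
$$e_{l+1}=e^{\mathbf j\vartheta}e_l-\psi(e_l+e_{l-1}),\qquad e_{-1}=e_0=1,\qquad\psi=\frac{e^{\mathbf j\vartheta}-1}{\mathbf jc\vartheta}.$$

As $c\to\infty$, one characteristic root is $O(1/c)$. The other is $e^{\mathbf j\vartheta}-\psi(1+e^{-\mathbf j\vartheta})+O(c^{-2})$, with modulus
$$1-\frac{\sin2\vartheta}{c\vartheta}+O(c^{-2})>1.$$
The ratio $e_0/e_{-1}=1$ differs from the small root, so $e_l$ is unbounded. This contradicts exactness. ∎

### 3.6 Steady-state Access Intervals

**Corollary 1.** *Suppose that the rule is exact. For each non-leader $i$, every limit point of the sequence of its access interval lengths lies in $[\underline h_i,h_i]$, where*
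$$\int_0^{\underline h_i}e^{\theta\tau}\,d\tau=\Big(\sum_{j\in\mathcal N_i}c_j\Big)^{-1}.$$
*Both endpoints are positive and independent of the initial state, $\eta_0$ and the threshold.*

*Proof.* By Theorem 1(i), agent $i$ has a lasso, so Lemma 3 gives the upper bound. At the end of an interval $[r,r+h]$, we have $f+g=s$. As $r\to\infty$, (4) gives $f\to0$, while $b\kappa_\theta\mu_j\to c_js_\infty$. Since $T_j\ge r$, it follows that $\sum_{j\in\mathcal N_i}c_j\int_0^he^{\theta\tau}d\tau\ge1-o(1)$. ∎

**Remark 2.** In the exact regime, increasing $s_\infty$ costs no asymptotic accuracy and does not change these bounds on the access rate. On an undirected graph, Lemmas 3 and 5 show that every agent's long-run access rate is at least $b\sqrt{N/2}/(a+2)$, even if the agents start synchronized.

## 4 Numerical Example

The size condition (16) is conservative, but the test (8) also applies to small networks. We verify it by hand for the simulation of [13], in which
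$$A=\begin{bmatrix}0&-0.4\\0.4&0\end{bmatrix},\quad B=I_2,\quad F=bI_2,\quad b=0.7746,$$
with $\kappa=2.3268$, $\lambda=0.7736$, $\kappa_\theta=1$ and $\theta=0$. The reported spectrum $\{0,1,2\pm\mathbf j\}$ and vector $\phi=[0.2,0.2,0.4,0.2]^{\sf T}$ determine the graph up to relabeling:
$$\mathcal N_1=\mathcal N_4=\{3\},\qquad\mathcal N_2=\{1,4\},\qquad\mathcal N_3=\{2\}.$$
We obtain $\Gamma\approx6.366$, $c_1=c_3=c_4\approx6.176$ and $c_2\approx10.131$. Thus $h_i=2/c_1+1/c_2<0.423$ for every agent.

Take $W=\operatorname{diag}(\sqrt{\phi_i})$, which amounts to using the $\phi$-weighted inner product. In it, $\Pi$ is an orthogonal projection. Diagonalizing $A$ unitarily splits $G(\xi)$ into two blocks $\mathbf j\xi\,\varphi(L)\Pi$, where
$$\varphi(\zeta)=\frac{\zeta}{\zeta+\mathbf jy},\qquad y=\frac{\xi\mp0.4}{b}.$$

The range of $\Pi$ is the orthogonal sum of the line through $[1,0,0,-1]^{\sf T}$, on which $L$ is the identity, and an invariant plane with eigenvalues $2\pm\mathbf j$. The squared Frobenius norm of $WLW^{-1}$ is $12$, and the squared moduli of the eigenvalues sum to $11$. Hence the Schur form on the plane has an off-diagonal entry of modulus $1$.

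The corresponding entry of $\varphi(L)$ is, up to phase, the divided difference of $\varphi$ at $2\pm\mathbf j$. Its modulus is
$$\frac{|y|}{\sqrt{25+6y^2+y^4}}\le\min\Big\{\frac14,\frac1{|y|}\Big\}.$$
At the three nonzero eigenvalues,
$$|\varphi(\zeta)|\le\frac{|\zeta|}{\operatorname{Re}\zeta}\le\frac{\sqrt5}2,\qquad |y\,\varphi(\zeta)|\le\frac1{\operatorname{Re}(1/\zeta)}\le\frac52.$$
Since $|\xi|\le b|y|+0.4$, the left side of (8) is at most
$$0.423\Big[0.7746\Big(\frac52+1\Big)+0.4\Big(\frac{\sqrt5}2+\frac14\Big)\Big]<1.38<\frac\pi2.$$

The error in this example therefore converges to zero exponentially from every initial state. The table compares the guarantees for the same controller.

| | Guarantee in [13] | Guarantee proved here |
|---|---|---|
| Initial error | below $15.12$ | arbitrary |
| Ultimate error | at most $0.0637$ | $0$ |
| Access intervals | at least $9.3\times10^{-5}$ s at all times | eventually between $0.080$ s and $0.423$ s |

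## 5 Concluding Remarks

We have shown that the allowance for unknown inputs in the Namba–Takaba rule limits the disconnection time of every agent that has a lasso. With Riccati gains, this limit is short enough for global exponential synchronization on all sufficiently large connected undirected graphs, although the threshold never vanishes. On directed graphs, we have identified a structural obstruction and a sufficient test. For leaderless single integrators, we have located the critical in-degree at $\sqrt N$ up to logarithmic factors.

The analysis assumes exact models and no disturbances, and conditions (8) and (16) are only sufficient. It remains to find the smallest size that works for a given agent model, and to close the logarithmic gap between Theorem 2 and Proposition 1(i).

## References

[1] A. Adaldo, D. Liuzza, D. V. Dimarogonas, and K. H. Johansson. Control of multi-agent systems with event-triggered cloud access. *European Control Conference*, 2015.

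[2] A. Adaldo, D. Liuzza, D. V. Dimarogonas, and K. H. Johansson. Cloud-supported formation control of second-order multiagent systems. *IEEE Trans. Control of Network Systems*, 5, 2018.

[3] S. L. Bowman, C. Nowzari, and G. J. Pappas. Coordination of multi-agent systems via asynchronous cloud communication. arXiv:1701.03508, 2017.

[4] F. Bullo. *Lectures on Network Systems*. Kindle Direct Publishing, 2022.

[5] K. M. Chandy and J. Misra. Distributed simulation: A case study in design and verification of distributed programs. *IEEE Trans. Software Engineering*, 5, 1979.

[6] R. Datko. Uniform asymptotic stability of evolutionary processes in a Banach space. *SIAM J. Math. Anal.*, 3, 1972.

[7] E. B. Davies. Large deviations for heat kernels on graphs. *J. London Math. Soc.*, 47, 1993.

[8] M. Fiedler. Algebraic connectivity of graphs. *Czechoslovak Math. J.*, 23, 1973.

[9] H. Fujioka. Stability analysis of systems with aperiodic sample-and-hold devices. *Automatica*, 45, 2009.

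[10] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

[11] K. Liu and E. Fridman. Wirtinger's inequality and Lyapunov-based sampled-data stabilization. *Automatica*, 48, 2012.

[12] L. Mirkin. Some remarks on the use of time-varying delay to model sample-and-hold circuits. *IEEE Trans. Automatic Control*, 52, 2007.

[13] T. Namba and K. Takaba. Cloud-mediated self-triggered synchronization of a general linear multi-agent system over a directed graph. arXiv:2309.05195, 2023.

[14] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson. Event-based broadcasting for multi-agent average consensus. *Automatica*, 49, 2013.

[15] F. Xiao, Y. Shi, and W. Ren. Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays. arXiv:1710.02014, 2017.
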